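\documentclass[aoas,preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage[numbers]{natbib}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\mE{\mathrm{E}}
\def\mP{\mathrm{P}}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Exponential and Gaussian bandits: the exact order of the relative error, uniformly in prior and horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Exponential and Gaussian bandits}

\begin{abstract}
We compare multi-armed bandits with exponential and with Gaussian incomes when all expected incomes lie within a small relative distance $\eta$ of a known level. Every strategy for one of these bandits can be converted into a strategy for the other whose regret is larger by a factor of at most $1+C\eta$, at every parameter and for every control horizon. Hence the Bayesian risks agree up to a relative error $O(\eta)$ for all priors and horizons. This order is exact. In the domain $\eta\asymp N^{-1/2}$, where the two risks were known to differ by $o(N^{1/2})$, their difference is bounded. We also show that the largest relative increase of Bayesian risk caused by batches of size $M\ge2$ has the exact order $\eta M^{1/2}+\eta^2M$.
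\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

A bandit with $J\ge2$ actions (see \cite{BF}) is controlled over $N$ steps. At step $n$ an action $y_n\in\{1,\dots,J\}$ is chosen and an income $\xi_n$ is received. Given the past and $y_n=\ell$, the income has expectation $m_\ell$. Its density is
\begin{gather}\label{a1}
f^E(x|m_\ell)=m_\ell^{-1}\exp(-x/m_\ell),\quad x\ge0,
\end{gather}
for the exponential bandit, and
\begin{gather}\label{a2}
f^G(x|m_\ell)=(2\pi D)^{-1/2}\exp\left(-(x-m_\ell)^2/(2D)\right)
\end{gather}
for the Gaussian one. The letter $F$ stands for either $E$ or $G$. The unknown parameter $\theta=(m_1,\dots,m_J)$ belongs to the known set
\begin{gather*}
\Theta_\eta=[m(1-\eta),\,m(1+\eta)]^J,\qquad m>0,
\end{gather*}
and $D=m^2$, so the variances of the two models agree at the center of $\Theta_\eta$.

A strategy $\sigma$ chooses each action, possibly at random, on the basis of the observed history. If $N_\ell$ is the number of times it chooses action $\ell$, its regret is
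\begin{gather}\label{a3}
L^F_N(\sigma,\theta)=\sum_{\ell=1}^J\big(\max_jm_j-m_\ell\big)\,\mE^F_{\sigma,\theta}N_\ell .
\end{gather}
An $M$-batch strategy divides the horizon into consecutive batches of $M$ steps, the last of which may be shorter. It applies one action throughout each batch and observes only the total income of the batch. For a prior distribution $\mu$ on $\Theta_\eta$, the Bayesian risk is
\begin{gather}\label{a4}
R^F_{N,M}(\mu)=\inf_\sigma\int L^F_N(\sigma,\theta)\,\mu(d\theta),
\end{gather}
where $\sigma$ runs over $M$-batch strategies. We write $R^F_N=R^F_{N,1}$ for one-by-one processing. Replacing the integral by a supremum over $\Theta\subset\Theta_\eta$ gives the minimax risk. The risk \eqref{a4} vanishes exactly when some action is best $\mu$-almost surely. Such priors are excluded whenever we take a ratio.

Kolnogorov and Grunev \cite{KG} studied $J=2$ with expectations at distance of order $N^{-1/2}$ from $m$. By a formal passage to the limit, they obtained the same partial differential equation for the normalized exponential and Gaussian risks. Using the Gaussian description of batches \cite{Koln18}, they concluded that batch processing is asymptotically free. Adusumilli \cite{Adu} proved that, under this local scaling, the Gaussian equation describes the limiting risk for general income distributions. Related limit theorems are given in \cite{ZIY} for Bayesian bandits, in \cite{KW,FG} for given strategies, and in \cite{HP} for a fixed number of batches. Non-asymptotic bounds for the symmetric two-armed Bernoulli bandit are given in \cite{KK}.

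For our two models, the local theory gives $R^E_N-R^G_N=o(N^{1/2})$ when $\eta\asymp N^{-1/2}$. It does not cover wider domains, and it does not control the ratio of the risks when both are $o(N^{1/2})$. For fixed expectations and $N\to\infty$, the models differ, since their optimal logarithmic regrets have different constants \cite{LR}.

We bound the relative error in all these regimes at once. For sufficiently small $\eta$, with constants depending only on $J$, we prove that
\begin{gather}\label{a5}
\sup_\mu\left|\frac{R^E_N(\mu)}{R^G_N(\mu)}-1\right|\le C\eta\quad\text{for every }N\ge1,
\end{gather}
that the left-hand side is at least $c\eta$ for every $N\ge\eta^{-2}$, and that
\begin{gather}\label{a6}
\sup_{N,\mu}\frac{R^F_{N,M}(\mu)}{R^F_N(\mu)}-1\asymp\eta M^{1/2}+\eta^2M\quad\text{for every }M\ge2 .
\end{gather}
Thus the two risks are equivalent, uniformly over priors, as soon as $\eta\to0$, however slowly. Batch processing is uniformly free exactly when $\eta^2M\to0$. For $\eta\asymp N^{-1/2}$ the error $o(N^{1/2})$ becomes $O(1)$, which cannot be improved. The upper bounds hold for each strategy and each $\theta$, so they apply to minimax risks too. We know of no earlier bound on the relative error that is uniform in the prior and the horizon.

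The proof runs a strategy for one bandit on incomes simulated from the other, and it borrows several tools. Exponential variables are embedded in Brownian motion by the drawdown rule \cite{Taylor,AY}. Embeddings were used for error bounds in optimal stopping in \cite{LaRo}. Exact simulation under an unknown parameter is the idea of the Bernoulli factory \cite{KO,NP}, and we remove bias by randomization as in \cite{RG}. Rejection sampling is used for reductions between statistical models in \cite{LBP}. Feeding a strategy from queues of stored incomes is a device from \cite{JGS}. Our task is to keep the relative cost of the simulation of order $\eta$ for every action, however rarely it is chosen, and to finish in exactly $N$ steps.

Section~\ref{aux} gives two auxiliary constructions. Section~\ref{cont} describes both kinds of incomes by continuous paths, and Section~\ref{sim} uses this description to simulate one bandit by the other. Estimate \eqref{a5} and its sharpness are proved in Section~\ref{comp}, and \eqref{a6} is proved in Section~\ref{batch}.

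\section{Two auxiliary constructions}\label{aux}

After dividing all incomes by $m$, we assume from now on that $m=D=1$. The expectation of a single action is written as $1+u$, with $u\in I=[-\eta,\eta]$. Throughout, $0<\eta\le\eta_0$, where $\eta_0\le1/8$ is a sufficiently small absolute constant. Positive constants $c,C$ may change from line to line. They depend at most on $J$, and they are absolute in statements about a single action. In either model, the Kullback--Leibler divergence between two income distributions with parameters in $I$ is at most $C\eta^2$.

The first construction supplies a few incomes without applying any action.

\begin{lemma}\label{free}
There is $c_1>0$ with the following property. If $A\ge1$ is an integer and $\eta A^{1/2}\le c_1$, then there is a probability density $\varphi$ on $\mathbb R^A$ such that
\begin{gather*}
\varphi(x_1,\dots,x_A)\le(1+C\eta A^{1/2})\prod_{i=1}^Af^F(x_i|1+u)\quad\text{for all }u\in I .
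\end{gather*}
\end{lemma}

\begin{proof}
The product is log-concave in the natural parameter, which is a monotone function of $u$. So it is at least the minimum of its values at $u=\pm\eta$. By Pinsker's inequality, the integral of this minimum is at least $1-C\eta A^{1/2}$. Let $\varphi$ be the normalized minimum.
\end{proof}

The second construction is a bounded estimator with no bias.

\begin{lemma}\label{est}
Let $g\in C^6(I)$ satisfy $\eta^j|g^{(j)}|\le1$ for $0\le j\le6$. In either model there is a randomized estimator $\hat g$ such that $|\hat g|\le6$ and $\mE_u\hat g=g(u)$ for all $u\in I$. The expected number of incomes it uses is at most $C\eta^{-2}$.
\end{lemma}

\begin{proof}
For $s\ge\eta^{-2}$ put $\|g\|_s=\max_{0\le j\le6}s^{-j/2}\sup_I|g^{(j)}|$. The interpolation inequality for derivatives, applied on subintervals of length $s^{-1/2}$, gives
\begin{gather}\label{b1}
\|g\|_s\le C\big(\sup|g|+s^{-3}\sup|g^{(6)}|\big).
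\end{gather}
Let $1+T$ be the mean of $k$ incomes. Then $\mE_u(T-u)^6\le Ck^{-3}$. For $1\le j\le6$, the $j$-th derivative of the log-likelihood is at most $Ck^{j/2}(1+k^{1/2}|T-u|)$ in absolute value. Hence every bounded statistic $V$ of $k$ incomes satisfies
\begin{gather}\label{b2}
\left|\frac{d^6}{du^6}\mE_uV\right|\le Ck^3\sup|V| .
\end{gather}

Suppose that $\|g\|_s\le1$, and let $\lambda\ge2$. Take independent copies $T_0,\dots,T_5$ of $T$ with $k=\lceil\lambda s\rceil$. Let $t$ be the point of $I$ nearest to $T_0$, and put
\begin{gather*}
\tilde V=\sum_{j=0}^5\frac{g^{(j)}(t)}{j!}\prod_{i=1}^j(T_i-t),\qquad B=s^{1/2}\max_{1\le i\le5}|T_i-t| .
\end{gather*}
Given $t$, the expectation of $\tilde V$ is the Taylor polynomial of $g$ at $t$, evaluated at $u$. Therefore $|g(u)-\mE_u\tilde V|\le s^3\mE_u(t-u)^6\le C\lambda^{-3}$.

Let $V$ be $\tilde V$ truncated to $[-3,3]$. Since $|\tilde V|\le3\max(1,B)^5$, we have $|V-\tilde V|\le3B^6$, and $\mE_uB^6\le C\lambda^{-3}$. Thus $g_1(u)=g(u)-\mE_uV$ satisfies $|g_1|\le C\lambda^{-3}$. By \eqref{b2}, it also satisfies $|g_1^{(6)}|\le C(\lambda s)^3$. Now \eqref{b1} gives $\|g_1\|_{\lambda^2s}\le C\lambda^{-3}$. Fix $\lambda$ so large that this is at most $\gamma=\lambda^{-2}/2$.

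Start with $s=\eta^{-2}$, repeat the step for $g_1/\gamma$ and $\lambda^2s$, and continue in this way. We obtain
\begin{gather*}
g(u)=\sum_{i\ge0}\gamma^i\,\mE_uV_i ,
\end{gather*}
where $|V_i|\le3$ and $V_i$ uses at most $12\lambda^{2i+1}\eta^{-2}$ incomes. Draw $i$ with probability $(1-\gamma)\gamma^i$ and put $\hat g=V_i/(1-\gamma)$. The expected number of incomes is at most $24\lambda\eta^{-2}$.
\end{proof}

The construction is explicit, so it is measurable in any additional parameter on which $g$ depends measurably.

\section{A continuous description of incomes}\label{cont}

Let $w_t$, $t\ge0$, be a continuous path with $w_0=0$. We attach two clocks to it. The $G$-clock ticks at the positive integers. The $E$-clock has an initial state $v_0\in[0,1)$ and follows the drawdown
\begin{gather*}
v_t=\max\big(v_0,\max_{s\le t}w_s\big)-w_t .
\end{gather*}
It ticks when $v_t$ reaches $1$. The state is then reset to $0$, and the rule is applied to the subsequent increments of the path. Let $n_t$ be the number of $E$-ticks in $(0,t]$, and define
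\begin{gather}\label{c1}
2S_t=t-n_t+v_0^2-v_t^2 .
\end{gather}
The function $S_t$ is continuous, since the jumps of $n_t$ and $v_t^2$ cancel. The running maximum grows only when $v_t=0$. So, under Wiener measure, It\^o's formula gives
\begin{gather}\label{c2}
S_t=\int_0^tv_s\,dw_s .
\end{gather}

Put $a=u/(1+u)$, $b=\ln(1+u)-a$ and $h(v)=e^{av}(1-av)$, and define
\begin{gather}\label{c3}
Z^G_t=\exp\big(uw_t-u^2t/2\big),\qquad
Z^E_t=\exp(aw_t-bn_t)\,\frac{h(v_t)}{h(v_0)} .
\end{gather}
Since $h(1)=e^{-b}h(0)$, the process $Z^E_t$ is continuous. It\^o's formula gives
\begin{gather*}
dZ^E_t=Z^E_t\,\frac{a}{1-av_t}\,dw_t,\qquad
\left|\frac a{1-av_t}\right|=\frac{|u|}{1+u(1-v_t)}\le2\eta .
\end{gather*}
Hence each $Z^F$ is the density process, with respect to Wiener measure, of a path distribution $\mP^F_u$. By Girsanov's theorem, $w$ is then a Brownian motion with a drift bounded by $2\eta$. The densities \eqref{c3} are multiplicative. So, after a finite stopping time, the increments of $w$ again have distribution $\mP^F_u$, started from the current state of the $E$-clock if $F=E$.

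Let $v_0=0$. The ticks of the $F$-clock cut the path into \emph{pieces}. The \emph{income} of a piece is one plus the increment of $w$ over it.

\begin{lemma}\label{pieces}
Under $\mP^F_u$ the pieces are independent and identically distributed, and their incomes have density $f^F(\cdot|1+u)$. The conditional distribution of a piece given its income does not depend on $u$.
\end{lemma}

\begin{proof}
For $F=G$ this is the Brownian bridge construction. For $F=E$ we use a classical fact \cite{Taylor,AY}: at the first time when a standard Brownian motion is $1$ below its running maximum, that maximum is exponential with mean $1$. This time is almost surely finite. Thus the incomes $X_1,X_2,\dots$ are independent with density $f^E(\cdot|1)$ when $u=0$. At the $k$-th tick, $Z^E$ equals
\begin{gather*}
\prod_{i=1}^ke^{a(X_i-1)-b}=\prod_{i=1}^k\frac{f^E(X_i|1+u)}{f^E(X_i|1)} .
\end{gather*}
This product has Wiener expectation one, and each factor depends only on the income of one piece. All assertions follow.
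\end{proof}

Consequently, a path with distribution $\mP^F_u$ can be built from real incomes without knowing $u$, at the cost of one income per piece. Conversely, incomes of type $F$ can be read from such a path.

By \eqref{c2} and the bound on the drift, every stopping time $\rho\le\eta^{-2}$ satisfies
\begin{gather}\label{c4}
|\mE S_\rho|\le2\eta\,\mE\rho,\qquad \mE S_\rho^2\le10\,\mE\rho,\qquad \mE w_\rho^2\le10\,\mE\rho
\end{gather}
under both $\mP^E_u$ and $\mP^G_u$, for every $v_0$.

We now stop the path while the two densities are still close. For a constant $\kappa\in(0,1]$ to be chosen below, put
\begin{gather}\label{c5}
\zeta=\min\big\{t:\ t=\kappa\eta^{-2}\ \text{ or }\ |w_t|=\kappa\eta^{-1}\ \text{ or }\ |S_t|=\eta^{-1}\big\}.
\end{gather}
A path stopped at $\zeta$ is called a \emph{segment}. By Markov's inequality and \eqref{c4}, every stopping time $\rho\le\zeta$ satisfies
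\begin{gather}\label{c6}
\mP^F_u(\rho=\zeta)\le21\kappa^{-2}\eta^2\,\mE\rho .
\end{gather}

\begin{lemma}\label{correct}
There is an absolute constant $\kappa$ for which the following holds with $\delta=\eta/\kappa\le1/2$. Let $p,q$ be the densities $Z^E_\zeta,Z^G_\zeta$, in either order and for any $v_0$. Then $p\le(1+C\eta)q$, and
\begin{gather}\label{c7}
q=(1-\delta)p+\delta r
\end{gather}
for a probability density $r$. A segment with density $r$ can be generated, without knowledge of $u\in I$, from at most $C\eta^{-2}$ incomes of either type in expectation.
\end{lemma}

\begin{proof}
Fix a segment and let $u$ be complex with $|u|\le2\eta$. Then $a-u=O(\eta^2)$, $b-u^2/2=O(\eta^3)$ and $\ln h(v)=O(\eta^2)$. By \eqref{c1} and \eqref{c5}, $|n_\zeta-\zeta|\le2\eta^{-1}+1$. Hence
\begin{gather*}
\ln\frac{Z^E_\zeta}{Z^G_\zeta}=(a-u)w_\zeta-\Big(b-\frac{u^2}2\Big)\zeta-b(n_\zeta-\zeta)+\ln\frac{h(v_\zeta)}{h(v_0)}=O(\eta),
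\end{gather*}
with a constant independent of $\kappa$. This proves that $p\le(1+C\eta)q$ for $u\in I$.

Also $|\ln Z^G_\zeta|\le4\kappa$. So, for $\eta\le\kappa/2$, the function $r=p+(q-p)/\delta$ is holomorphic in $u$ and satisfies $|r-1|\le C\kappa$ on $|u|\le2\eta$. By Cauchy's estimates, we can fix $\kappa$ so small that $6(r-1)$, as a function of $u\in I$, satisfies the condition of Lemma~\ref{est} for every segment. We take $\eta_0\le\kappa/2$. Then $r$ has an unbiased estimator $\hat r\in[0,2]$. Moreover, $r$ has Wiener integral one and satisfies \eqref{c7}.

Draw a segment from Wiener measure, compute $\hat r$ from new incomes, and accept the segment with probability $\hat r/2$. Repeat until a segment is accepted. Each round succeeds with probability $1/2$ and uses at most $C\eta^{-2}$ incomes in expectation. The accepted segment has density $r$.
\end{proof}

\section{Simulation of one bandit by the other}\label{sim}

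Let $\{F,F'\}=\{E,G\}$. The real bandit has type $F$, while $\sigma$ is a strategy for the $F'$-bandit with horizon $N$. In this section the number of real steps may be random.

\begin{lemma}\label{run}
There is a procedure, independent of $\theta$, which runs $\sigma$ for $N$ steps on simulated incomes and has the following properties. Let $N_\ell$ be the number of times $\sigma$ chooses $\ell$ in this run, let $K_\ell$ be the number of real applications of $\ell$, and let $\mE^*_\theta$ denote expectation for the procedure. For all $\theta\in\Theta_\eta$,
\begin{gather}\label{d1}
\mE^*_\theta N_\ell\le(1+C\eta)\,\mE^{F'}_{\sigma,\theta}N_\ell .
\end{gather}
Moreover, $K_\ell=N_\ell+U_\ell+Y_\ell$, where
\begin{gather}
Y_\ell\ge0,\qquad \mE^*_\theta Y_\ell\le C\eta\,\mE^*_\theta N_\ell,\label{d2}\\
|U_\ell|\le C\eta^{-1},\qquad \mE^*_\theta U_\ell\le C\eta\,\mE^*_\theta N_\ell,\qquad \mE^*_\theta U_\ell^2\le CN.\label{d3}
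\end{gather}
\end{lemma}

\begin{proof}
\emph{Construction.} Each action has its own independent simulator. Its first three incomes come from Lemma~\ref{free} for the model $F'$, with $A=3$. Further incomes are read at the $F'$-ticks of a single path, whose clock starts in state $0$. This path is assembled from segments numbered $j=0,1,\dots$, and it is extended only as far as the requests of $\sigma$ require.

The definition of a segment involves an initial state $v_0$. If $F'=E$, we take the current state of the $E$-clock of the assembled path. If $F=E$, we take $v_0=0$ for every segment. Put $p=Z^F_\zeta$ and $q=Z^{F'}_\zeta$.

A \emph{direct} segment is built from new $F$-pieces by Lemma~\ref{pieces}. A real income is drawn only when a new piece is needed, and the part of the last piece beyond $\zeta$ is discarded. Such a segment has density $p$. A \emph{corrected} segment is generated all at once by Lemma~\ref{correct} and has density $r$. Segment $0$ is direct. Each later segment, at the moment when it is first needed, is made direct with probability $1-\delta$ and corrected with probability $\delta$.

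\emph{Distribution of the incomes.} Imagine that the simulator is continued indefinitely. By \eqref{c7}, every segment after the first has conditional density $q$. These are also the conditional densities of successive segments cut from a path with distribution $\mP^{F'}_u$. Such segments exhaust the path, because each has duration at least $1$ or oscillation at least $1$.

Thus the assembled path has a density with respect to $\mP^{F'}_u$, equal to the value of $p/q$ on segment $0$. This is at most $1+C\eta$. By Lemmas~\ref{free} and~\ref{pieces}, the distribution of the whole simulated sequence is at most $1+C\eta$ times that of independent $F'$-incomes. Multiplying over the $J$ actions proves \eqref{d1}.

\emph{Number of segments.} Fix $\ell$ and put $\nu=(N_\ell-3)^+$. Let $\rho$ be the time of the $\nu$-th $F'$-tick, with $\rho=0$ if $\nu=0$. Condition on the other simulators, the randomization of $\sigma$ and the first three incomes. Then $\rho$ is a stopping time of the assembled path, and this path has drift bounded by $2\eta$. We claim that
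\begin{gather}\label{d4}
\mE^*_\theta\rho\le2\,\mE^*_\theta N_\ell .
\end{gather}
If $F'=G$, then $\rho=\nu$. If $F'=E$, then $n_t+v_t^2\le\nu$ for $t\le\rho$. So \eqref{c1} and \eqref{c2} give $(1-4\eta)\,\mE^*_\theta\min(\rho,t)\le\mE^*_\theta\nu$, and we let $t\to\infty$.

Let $\rho_j$ be the duration of the used part of segment $j$. Given the earlier segments, it is a stopping time of segment $j$. Segment $j+1$ is needed only if segment $j$ is used completely. Summing \eqref{c6} over $j$ and using \eqref{d4}, we see that the number $B$ of needed segments with $j\ge1$ satisfies
\begin{gather}\label{d5}
\mE^*_\theta B\le C\eta^2\,\mE^*_\theta N_\ell .
\end{gather}

\emph{Number of real incomes.} Let $k_j$ be the number of real incomes spent on segment $j$, and let $\nu_j$ be the number of $F'$-ticks in its used part. In a direct segment, one of these numbers is within $1$ of $\rho_j$ and the other is within $1$ of $n_{\rho_j}$. Here $n$ and $S$ are measured from the start of the segment. By \eqref{c1},
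\begin{gather}\label{d6}
|k_j-\nu_j\pm2S_{\rho_j}|\le3,
\end{gather}
with the plus sign if $F=E$ and the minus sign if $F=G$. In particular, $|k_j-\nu_j|\le2\eta^{-1}+3$ for a direct segment.

After the run of $\sigma$, apply action $\ell$ another $\sum_{j\ge1}(\nu_j-k_j)^+$ times and ignore the incomes. Then $K_\ell=N_\ell+U_\ell+Y_\ell$ with
\begin{gather*}
U_\ell=k_0-\nu_0-\min(N_\ell,3),\qquad Y_\ell=\sum_{j\ge1}(k_j-\nu_j)^+ .
\end{gather*}
Whether segment $j\ge1$ is needed is known before it is generated. Given that it is needed, the expectation of $(k_j-\nu_j)^+$ is at most $2\eta^{-1}+3+C\delta\eta^{-2}\le C\eta^{-1}$. Together with \eqref{d5}, this proves \eqref{d2}.

By \eqref{d6}, $|U_\ell|\le2|S_{\rho_0}|+6$. The first and third bounds in \eqref{d3} now follow from \eqref{c5}, \eqref{c4} and \eqref{d4}. Finally, $k_0=\nu_0=\rho_0=0$ if $N_\ell\le3$. If $N_\ell>3$, the term $\min(N_\ell,3)$ cancels the error $3$ in \eqref{d6}. In both cases $U_\ell\le\mp2S_{\rho_0}$. Hence $\mE^*_\theta U_\ell\le4\eta\,\mE^*_\theta\rho_0\le8\eta\,\mE^*_\theta N_\ell$.
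\end{proof}

\section{Comparison of exponential and Gaussian bandits}\label{comp}

It remains to fit the simulation into exactly $N$ real steps.

\begin{theorem}\label{main}
Let $\{F,F'\}=\{E,G\}$, $\eta\le\eta_0$ and $N\ge1$. For every strategy $\sigma$ for the $F'$-bandit there is a strategy $\sigma'$ for the $F$-bandit such that
\begin{gather}\label{e1}
L^F_N(\sigma',\theta)\le(1+C\eta)\,L^{F'}_N(\sigma,\theta)\quad\text{for all }\theta\in\Theta_\eta .
\end{gather}
The constant $C$ depends only on $J$. In particular, \eqref{a5} holds, and the same bound holds for the minimax risks on every subset of $\Theta_\eta$.
\end{theorem}

\begin{proof}
The strategy $\sigma'$ follows the procedure of Lemma~\ref{run} for at most $N$ real steps. Let $K'_\ell\le K_\ell$ count the applications of $\ell$ among these steps. If $H=N-\sum_\ell K'_\ell$ is positive, one randomly chosen action is applied during the remaining $H$ steps. We shall choose this action so that
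\begin{gather}\label{e2}
\mE^F_{\sigma',\theta}N_\ell\le(1+C\eta)\,e_\ell(\theta),\qquad\text{where } e_\ell(\theta)=\mE^*_\theta N_\ell .
\end{gather}
Here $\mE^*_\theta$ still refers to the complete procedure. Then \eqref{e1} follows from \eqref{d1} and \eqref{a3}. By \eqref{d2} and \eqref{d3},
\begin{gather}\label{e3}
\mE^*_\theta K'_\ell\le\mE^*_\theta K_\ell\le(1+C\eta)\,e_\ell(\theta).
\end{gather}

\emph{Short horizons.} Let $N\le c_0\eta^{-2}$, where $c_0$ is chosen below. The auxiliary randomization does not depend on the parameter. So, by Wald's identity and \eqref{e3}, the Kullback--Leibler divergence between the distributions of the complete procedure under $\theta$ and $\theta'$ is at most $C\eta^2N$. The squared Hellinger distance is no larger. By the Cauchy--Schwarz inequality, every random variable $V$ determined by the procedure satisfies
\begin{gather}\label{e4}
|\mE^*_\theta V-\mE^*_{\theta'}V|\le C\eta N^{1/2}\big(\mE^*_\theta V^2+\mE^*_{\theta'}V^2\big)^{1/2}.
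\end{gather}
Taking $V=N_\ell$ shows that $e_\ell$ varies over $\Theta_\eta$ by at most $C\eta N^{3/2}$. Choose $c_0$ so that this is at most $N/(2J)$. Since $\sum_\ell e_\ell(\theta)=N$, we get
\begin{gather}\label{e5}
\sum_\ell\inf_\theta e_\ell(\theta)\ge N/2 .
\end{gather}

Put $g_\ell(\theta)=\mE^*_\theta(N_\ell-K'_\ell)$, so that $\sum_\ell g_\ell(\theta)=\mE^*_\theta H$. We have
\begin{gather*}
|N_\ell-K'_\ell|\le|N_\ell-K_\ell|+\Big(\sum_jK_j-N\Big)^+\le2\sum_j\big(|U_j|+Y_j\big).
\end{gather*}
Let $V$ be $N_\ell-K'_\ell$ truncated at $\pm2\sum_j|U_j|$. Then $\mE^*_\theta V^2\le CN$ by \eqref{d3}, and $\mE^*_\theta|N_\ell-K'_\ell-V|\le C\eta N$ by \eqref{d2}. Hence \eqref{e4} gives
\begin{gather}\label{e6}
|g_\ell(\theta)-g_\ell(\theta')|\le C\eta N .
\end{gather}

For a large constant $C_1$, define
\begin{gather*}
s_\ell=\inf_{\theta\in\Theta_\eta}\big(g_\ell(\theta)+C_1\eta\,e_\ell(\theta)\big).
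\end{gather*}
By \eqref{e3}, $s_\ell\ge0$. By \eqref{e5} and \eqref{e6}, for every $\theta$,
\begin{gather*}
\sum_\ell s_\ell\ge\mE^*_\theta H-C\eta N+C_1\eta N/2>\mE^*_\theta H .
\end{gather*}
Choose the final action to be $\ell$ with probability $s_\ell/\sum_js_j$, independently of the run. The expected total number of applications of $\ell$ is then at most $e_\ell(\theta)-g_\ell(\theta)+s_\ell\le(1+C_1\eta)e_\ell(\theta)$. This is \eqref{e2}.

\emph{Long horizons.} Let $N>c_0\eta^{-2}$. Since $Y_\ell\ge0$ and $|U_\ell|\le C\eta^{-1}$, we always have $H\le C\eta^{-1}\le C\eta N$. If $H>0$, the run is complete and all $N_\ell$ are known. Choose the final action to be $\ell$ with probability $N_\ell/N$. This adds at most $C\eta\,e_\ell(\theta)$ expected applications of $\ell$, so \eqref{e2} follows from \eqref{e3}.
\end{proof}

For the lower bounds we use symmetric priors. Let $\mu_{\lambda,d}$ give probability $1/2$ to each of the two points
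\begin{gather*}
m_1=\lambda\pm d,\qquad m_2=\dots=m_J=\lambda\mp d .
\end{gather*}
Put $Q^F_N(d)=R^F_N(\mu_{1,d})/(2d)$. This is the least expected number of wrong choices.

\begin{lemma}\label{sym}
For $N\ge2$ and $0<d\le1/2$,
\begin{gather}
\frac N2\big(1-CdN^{1/2}\big)\le Q^F_N(d)\le\frac N2\big(1-c\min(1,dN^{1/2})\big),\label{e7}\\
Q^F_N(d)\le Cd^{-2}.\label{e8}
\end{gather}
\end{lemma}

\begin{proof}
Each choice of an action is a test between the two points. Under any strategy, the divergence between the two distributions of the history is at most $Cd^2N$. Pinsker's inequality gives the lower bound in \eqref{e7}.

For the upper bound, apply action $1$ during $k=\lfloor N/2\rfloor$ steps and then keep an action selected by the likelihood ratio test. The expected number of wrong choices is $N/2-(N-k)\tau/2$, where $\tau$ is the total variation distance between the two distributions of the sample. Consider the event that the sum of the incomes is at most $k$. For Gaussian incomes, it gives $\tau\ge c\min(1,dk^{1/2})$ directly. For exponential incomes, it shows that $\tau$ is at least the probability of $[k,k(1+d)]$ under the gamma distribution with shape $k$ and scale $1$. By Stirling's formula, the gamma density is at least $ck^{-1/2}$ on $[k,k+k^{1/2}]$. This gives the same bound on $\tau$.

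For \eqref{e8}, always choose an action that is best at the point with the larger likelihood. For every action, the Hellinger affinity of the two income distributions is $(1-d^2)^{1/2}$ in the exponential model and $e^{-d^2/2}$ in the Gaussian one. So the probability of an error after $k$ steps is at most $e^{-kd^2/2}$. Sum over $k$.
\end{proof}

\begin{theorem}\label{lower}
Let $\eta\le\eta_0$, $N\ge2$ and $\omega=\min(1,\eta N^{1/2})$. There is a two-point prior $\mu$ on $\Theta_\eta$ such that
\begin{gather*}
|R^E_N(\mu)-R^G_N(\mu)|\ge c\eta\,\omega^2N^{1/2},\qquad 0<R^G_N(\mu)\le\omega N^{1/2}.
\end{gather*}
In particular, the left-hand side of \eqref{a5} is at least $c\eta$ whenever $N\ge\eta^{-2}$.
\end{theorem}

\begin{proof}
The Gaussian model is invariant under shifts, and the exponential model is invariant under changes of scale. Therefore
\begin{gather}\label{e9}
R^G_N(\mu_{\lambda,d})=R^G_N(\mu_{1,d}),\qquad R^E_N(\mu_{\lambda,d})=2d\,Q^E_N(d/\lambda).
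\end{gather}
Put $\lambda=1+\eta/2$, $d_0=\omega N^{-1/2}/4$ and $d_j=\lambda^{-j}d_0$. Since $d_0\le\eta/4$, the priors $\mu_{1,d_j}$ and $\mu_{\lambda,d_j}$ are supported on $\Theta_\eta$.

Let $k=\lceil C_2/\eta\rceil$. If the constant $C_2$ is large enough, then $d_k/d_0$ is so small that \eqref{e7} gives $Q^E_N(d_k)-Q^E_N(d_0)\ge c\omega N$. Hence, for some $j<k$,
\begin{gather*}
Q^E_N(d_{j+1})-Q^E_N(d_j)\ge c\eta\,\omega N .
\end{gather*}
Also $d_j\ge cd_0$. By \eqref{e9}, the exponential risks of $\mu_{\lambda,d_j}$ and $\mu_{1,d_j}$ differ by at least $c\eta\,\omega^2N^{1/2}$. Their Gaussian risks are equal, positive and at most $d_0N$. One of these two priors has the required properties.
\end{proof}

Consider the scaling of \cite{KG}, that is, $\eta=\beta N^{-1/2}$ with fixed $\beta>0$. Every risk is at most $2\eta N$, so Theorem~\ref{main} bounds the difference of the risks by $C\beta^2$. Together with Theorem~\ref{lower}, this gives
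\begin{gather*}
\sup_\mu|R^E_N(\mu)-R^G_N(\mu)|\asymp1\quad\text{as }N\to\infty,
\end{gather*}
with constants depending on $J$ and $\beta$. For a general sequence $\eta_N\le\eta_0$, the two theorems show that $R^E_N(\mu)/R^G_N(\mu)\to1$ uniformly over priors on $\Theta_{\eta_N}$ if and only if $\eta_N\to0$.

\section{Batch processing}\label{batch}

\begin{theorem}\label{bat}
Let $F\in\{E,G\}$, $\eta\le\eta_0$, $M\ge2$ and $x=\eta M^{1/2}$. For every $N$ and every strategy $\sigma$ there is an $M$-batch strategy $\sigma'$ such that
\begin{gather}\label{f1}
L^F_N(\sigma',\theta)\le\big(1+C(x+x^2)\big)L^F_N(\sigma,\theta)\quad\text{for all }\theta\in\Theta_\eta .
\end{gather}
Conversely, for $N=M$ and $\mu=\mu_{1,\eta}$,
\begin{gather}\label{f2}
R^F_{N,M}(\mu)\ge\big(1+c(x+x^2)\big)R^F_N(\mu).
\end{gather}
\end{theorem}

\begin{proof}
Put $A=\min(M,\lfloor c_1^2\eta^{-2}\rfloor)$, which is at least $1$ since $\eta_0$ is small. Give each action a queue of $A$ incomes drawn by Lemma~\ref{free}, independently for different actions. Run $\sigma$ for $N$ steps on incomes taken from the queues.

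When $\sigma$ requests an action whose queue is empty, process a real batch with this action. Split its total into $M$ incomes according to their conditional distribution given the sum, and put them in the queue. The sum is sufficient, so this requires no knowledge of $\theta$ and produces independent incomes with the correct distribution.

Define $N_\ell$, $K_\ell$ and $\mE^*_\theta$ for the complete run, as before. Then
\begin{gather*}
\mE^*_\theta N_\ell\le(1+C\eta A^{1/2})^J\,\mE^F_{\sigma,\theta}N_\ell,\qquad
K_\ell=M\left\lceil\frac{(N_\ell-A)^+}{M}\right\rceil\le\frac MAN_\ell .
\end{gather*}
The last inequality holds because $K_\ell=0$ if $N_\ell\le A$, and $K_\ell\le N_\ell+M-A$ otherwise.

The strategy $\sigma'$ follows this procedure for at most $N$ real steps. Suppose that $H=N-\sum_\ell K_\ell>0$. The numbers $(M/A)N_\ell-K_\ell$ are nonnegative and their sum is at least $H$. Choose an action with probabilities proportional to them and use it in all remaining batches. Given the complete run, the expected total number of applications of $\ell$ is at most $(M/A)N_\ell$.

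So the regret is multiplied by at most $(M/A)(1+C\eta A^{1/2})^J$. If $x\le c_1$, then $A=M$ and this factor is at most $1+Cx$. If $x>c_1$, it is at most $Cx^2$. This proves \eqref{f1}.

For $N=M$, a batch strategy makes a single choice without data, so $R^F_{M,M}(\mu_{1,\eta})=\eta M$. By Lemma~\ref{sym}, the ratio of the two risks in \eqref{f2} is
\begin{gather*}
\frac{M}{2Q^F_M(\eta)}\ge\max\big(1+c\min(1,x),\ cx^2\big).
\end{gather*}
After decreasing $c$, this gives \eqref{f2}.
\end{proof}

This proves \eqref{a6}. Combining Theorems~\ref{main} and~\ref{bat}, we obtain
\begin{gather*}
\frac{R^G_N(\mu)}{1+C\eta}\le R^E_N(\mu)\le R^E_{N,M}(\mu)\le\big(1+C(\eta M^{1/2}+\eta^2M)\big)R^G_N(\mu)
\end{gather*}
for all $N,M\ge1$ and all priors on $\Theta_\eta$. The same holds with $E$ and $G$ interchanged. Thus, when $\eta^2M\to0$, the exponential and Gaussian risks, with or without batches, are all asymptotically equivalent, uniformly in the prior and the control horizon.

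\end{document}
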